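# Convex reformulations of degree d for quadratic 0-1 programs over integral polytopes: the worst-case gap is of order 1/d²

Claude

*Autonomous unpublished manuscript*

**Abstract**

The QCR method replaces the objective $g$ of a quadratic 0-1 program by a convex quadratic function with the same values on the feasible set. We determine how much is gained when the new objective may be a convex polynomial of degree $d$ in the same variables. Suppose that the continuous relaxation is an integral polytope, and let $\Delta$ be the distance between the QCR bounds for the minimum and the maximum of $g$. We prove that some reformulation of degree $d$, convex on this polytope, has a root gap of at most $C\Delta/d^2$, where $C$ is an absolute constant. For unconstrained problems, and for disjoint cardinality constraints whose densities are bounded away from 0 and 1, the same rate holds with convexity on all of $\mathbb R^n$, relative to the range of $g$ on $\{0,1\}^n$. The rate is optimal: for max-cut, the worst-case ratio between bound and optimum is $1+\Theta(1/d^2)$. Thus a degree independent of $n$ reaches any prescribed relative accuracy, which is false for the Lasserre hierarchy. The construction takes a valid lower bound as input and reproduces it up to the stated error. It does not compute the optimum, and computing the best bound of a large fixed degree is NP-hard.

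**Keywords:** Quadratic 0-1 programming, Convex reformulation, Convex polynomials, Integrality gap, Max-cut.

## 1 Introduction

We study the program

$$(QP):\quad \text{Min}\ \{g(x)=x^tQx+c^tx \;:\; Ax=b,\ x\in\{0,1\}^n\},$$

in which $Q$ is symmetric with zero diagonal. Its feasible set $X$ is assumed nonempty, and its optimal value is $v$. We write $\overline X=\{x\in[0,1]^n: Ax=b\}$.

One way to solve (QP) is to replace $g$ by a convex function with the same values on $X$, and to run branch-and-bound on the continuous relaxation. Hammer and Rubin [12] did this with an eigenvalue shift. The QCR method of Billionnet, Elloumi and Plateau [3] also uses the equations $Ax=b$, and selects the convex quadratic function of its family with the best root bound. That bound is the value of a semidefinite relaxation. For max-cut it is the Goemans–Williamson bound, which can exceed the optimum by a factor of about 1.138 ([9], [10]). Later methods strengthen the bound, or treat polynomial objectives, by adding variables and constraints while keeping the objective quadratic ([2], [7], [14]).

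We ask whether the remaining gap is the price of convexity or only the price of degree two. If $U$ is the QCR objective, then $\max(U,v)$ is convex, equals $g$ on $X$ and has no gap. But approximating it by a polynomial in $U$ destroys equality on $X$. This equality may involve $2^n$ points, while a polynomial of fixed degree has only polynomially many coefficients.

We prove three results.

* If $\overline X=\operatorname{conv}X$, degree $d$ gives a gap $O(\Delta/d^2)$, with convexity on $\overline X$ and a constant independent of $n$ (Theorem 1). Here $\Delta$ is the distance between the two QCR bounds. This covers all totally unimodular systems.
* For disjoint cardinality constraints with densities bounded away from 0 and 1, the same rate holds with convexity on $\mathbb R^n$, relative to the range of $g$ on the cube (Theorem 2).
* The rate $1/d^2$ cannot be improved, even for unweighted max-cut (Theorem 3).

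To our knowledge, no error bound tending to zero uniformly in $n$ was known for convex reformulations. The error bounds of the Lasserre hierarchy on the cube depend on the ratio of the level to $n$ [20], and for max-cut a constant gap persists up to level $\Omega(n)$ ([19], [21]). There is no conflict, since nonnegative convex polynomials need not be sums of squares [4] and convexity is hard to recognize [1].

The closest work on convex polynomials concerns underestimators [16], convexification by multipliers [15] and convex approximation [5]. It does not give exact interpolation on $X$ with a degree independent of the dimension. We borrow three ideas for the upper bounds. Convex and concave reformulations are used together in [22]. The improved accuracy of polynomials near the boundary is classical [6]. So is the idea of obtaining global convexity by adding a polynomial that is large only outside the domain (see [5], which refers to Shvedov).

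Section 2 gives the construction, and Section 3 makes it globally convex. Section 4 proves the lower bound. Section 5 applies the results to particular problems, and Section 6 concludes.

## 2 Reformulations of degree d

A *reformulation of degree $d$* is a polynomial $p(x)$ of degree at most $d$ that equals $g$ on $X$. Its *root bound* is $\min_{\overline X}p$. Let $\beta_d$ be the supremum of the root bounds of those that are convex on $\mathbb R^n$. Define $\overline\beta_d$ in the same way with convexity on $\overline X$, which is all that branch-and-bound needs. Then $\beta_d\le\overline\beta_d\le v$. The QCR bound is at most $\beta_2$, with equality when there are no constraints.

Let $U$ be a convex and $V$ a concave quadratic function, both equal to $g$ on $X$. Applying QCR to $g$ and to $-g$ gives such a pair. Put

$$\Delta=\max_{\overline X}V-\min_{\overline X}U .$$

**Theorem 1.** *Assume that $\overline X=\operatorname{conv}X$. Let $d\ge2$ and $\min_{\overline X}U\le\lambda\le v$. There is a reformulation $p$ of degree $d$ that is a polynomial in $U$ and $V$, is convex on $\overline X$, and satisfies $p\ge\lambda-C\Delta/d^2$ on $\overline X$. The constant $C$ is absolute. In particular,*

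$$v-\overline\beta_d\le C\Delta/d^2 .$$

The proof smooths the kink of $\max(U,\lambda)$ by using $V$ as a second variable. Since $V\ge\lambda$ and $V\ge U$ on $\overline X$, the smoothed function varies quickly only at a corner of its domain. There, polynomials of degree $m$ resolve the scale $1/m^2$. We approximate without changing the values on $X$, and then repair convexity.

In Sections 2 and 3, $m\ge8$ is an integer and $T_m$ is the Chebyshev polynomial. The letter $C$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$ refer to absolute constants, unless a subscript shows a dependence.

### 2.1 Two auxiliary polynomials

Define

$$q(t)=\frac1{1+t}\left(1-\frac{T_m(1-t/2m^2)}{T_m(1+1/2m^2)}\right).$$

This is a polynomial of degree $m-1$. Convexity of $T_m$ on $[1,\infty)$ and the inequality $1+1/2m^2\le\cosh(1/m)$ give $3/2\le T_m(1+1/2m^2)\le2$. For $t\le0$, $q(t)$ is a fixed positive multiple of the slope of a chord of $T_m$ in $[1,\infty)$. Hence

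$$\tfrac13\le(1+t)q(t)\le\tfrac53\ \text{ on }[0,4m^2],\qquad q\text{ is nonincreasing and }q\ge\tfrac13\ \text{ on }(-\infty,0]. \tag{1}$$

Let

$$\Phi(t)=\kappa_m\int_t^{4m^2}(u-t)\big(q(u)^4+m^{-8}\big)\,du,$$

where $\kappa_m$ is chosen so that $\Phi(1)=1$. The degree of $\Phi$ is less than $4m$.

**Lemma 1.** *We have $\kappa_m\asymp1$, and:*

*(a) $\Phi\ge0$ and $\Phi''(t)\gtrsim(1+|t|)^{-4}$ on $\mathbb R$;*

*(b) $\Phi'\le0$ on $(-\infty,4m^2]$, and $-\Phi'(t)\gtrsim(1+|t|)^{-3}$ for $t\le2m^2$;*

*(c) $\Phi$, $|\Phi'|$ and $(\Phi')^2/\Phi''$ are $O(1)$ on $[0,2m^2]$.*

*Proof.* By (1), $q(u)^4+m^{-8}\asymp(1+u)^{-4}$ on $[0,4m^2]$. Integration gives $\kappa_m\asymp1$ and $(-1)^j\Phi^{(j)}(t)\asymp(1+t)^{-2-j}$ on $[0,2m^2]$ for $j=0,1,2$. For $t\le0$ use $q\ge1/3$. For $t\ge4m^2$ use $\Phi''\ge\kappa_m m^{-8}$. The signs follow from the definition. $\square$

Fix a $C^\infty$ probability density $\varrho$ supported in $[1,2]$, with mean $3/2$. Put

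$$P(s,t)=\int\max\{0,\ s+1-a(t-1)\}\,\varrho(a)\,da,\qquad \ell(s,t)=s+1-\tfrac32(t-1).$$

For $s\ge-1$,

$$P=\ell\ \text{ if }t-1\le\tfrac12(s+1),\qquad P=0\ \text{ if }t-1\ge s+1. \tag{2}$$

Let $G=(P-\ell)/(t-1)^2$, with $G=0$ for $t=1$. As functions of $(s+1,t-1)$, $P$ and $G$ are homogeneous of degrees $1$ and $-1$. By (2) and the smoothness of $\varrho$, they are $C^\infty$ on the half-plane $s+1\ge0$ with its origin removed.

For $s,t\ge0$ we have $s+1+|t-1|\ge(1+s+t)/2$. On this quadrant, the first and second partial derivatives of $P$ are therefore bounded, and the derivatives of order $j$ of $G$ are $O_j((1+s+t)^{-1-j})$. Let $\Sigma=[0,m^2]^2$.

**Lemma 2.** *There is a polynomial $G_m$, of degree at most $m$ in each variable, such that $G_m-G$ and its partial derivatives of orders one and two are $O((1+s+t)^{-6})$ on $\Sigma$.*

*Proof.* Let $\psi(\theta)=4m^2\sin^2(\theta/2m)=2m^2(1-\cos(\theta/m))$. For $\xi\in\mathbb R^2$ put

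$$f(\xi)=G(\psi(\xi_1),\psi(\xi_2)),\qquad \rho(\xi)=\big(1+\psi(\xi_1)+\psi(\xi_2)\big)^{1/2}.$$

We have $1\le\rho\le3m$, $|\psi'|\le2\sqrt\psi$, and $|\psi^{(j)}|\le2m^{2-j}$ for $j\ge2$. Thus $\psi^{(j)}(\xi_i)=O_j(\rho^{2-j})$ for $j\ge1$. By the chain rule, the derivatives of order $j$ of $f$ are $O_j(\rho^{-j})$. Also, $\rho$ is 1-Lipschitz, so $1/\rho(\xi-\zeta)\le(1+|\zeta|)/\rho(\xi)$.

Fix a Schwartz function $K$ on $\mathbb R^2$, even in each variable, whose Fourier transform is supported in $[-1,1]^2$ and equals 1 near 0. Its integral is 1 and its other moments vanish. Taylor's formula with remainder of order 12 shows that $e=f*K-f$ and its derivatives up to order four are $O(\rho^{-12})$.

The function $f$ is even and $2\pi m$-periodic in each variable. So $f*K$ is a combination of the products $\cos(j_1\xi_1/m)\cos(j_2\xi_2/m)$ with $0\le j_1,j_2\le m$. It equals $G_m(\psi(\xi_1),\psi(\xi_2))$ for a polynomial $G_m$ of the stated degree.

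The square $\Sigma$ corresponds to $|\xi_1|,|\xi_2|\le\pi m/3$. There $\partial/\partial s$ acts by

$$e\ \longmapsto\ \chi(\xi_1)\frac{\partial_1e(\xi)}{\xi_1}=\chi(\xi_1)\int_0^1\partial_1^2e(u\xi_1,\xi_2)\,du,\qquad \chi(\theta)=\frac{\theta/m}{2\sin(\theta/m)} .$$

The function $\chi$ and each of its derivatives are bounded there, uniformly in $m$. Use the first expression for $|\xi_1|\ge1$. Use the second for $|\xi_1|\le1$, where $\rho(u\xi_1,\xi_2)\asymp\rho(\xi)$. This shows that the operation preserves evenness and the bound $O(\rho^{-12})$, at the cost of two derivatives. The same holds for $\partial/\partial t$. Since $\rho^2=1+s+t$, the lemma follows. $\square$

### 2.2 The construction

Suppose that the numbers $\lambda$ and $\Delta>0$ satisfy

$$0\le V-\lambda\le\Delta,\qquad 0\le V-U\le\Delta\qquad\text{on }\overline X. \tag{3}$$

From now on $s$, $t$ and $\sigma$ are the following functions of $x$:

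$$s=1+\frac{m^2(V-\lambda)}{4\Delta},\qquad t=1+\frac{m^2(V-U)}{4\Delta},\qquad \sigma=s+t .$$

On $\overline X$ we have $(s,t)\in[1,m^2/2]^2$, and on $X$ we have $t=1$. Let $Y_1=\Phi(t)$. Let $Y_2$ be any nonnegative convex polynomial equal to 1 on $X$. Put

$$P_m=\ell+(t-1)^2G_m,\qquad S=(Y_1-1)^2+(Y_2-1)^2,\qquad N=1+Y_1+Y_1^2+Y_2+Y_2^2,$$

$$F=P_m(s,t)+C_1S\,\Phi(\sigma)+C_2(N^3-125),\qquad p=\lambda+\frac{4\Delta}{m^2}(F-2). \tag{4}$$

**Lemma 3.** *There are absolute constants $C_1,C_2\ge2$ for which $p=g$ on $X$, $p\ge\lambda-C\Delta/m^2$ on $\overline X$, and the Hessian of $p$ is positive semidefinite at every $x$ with $(s,t)\in\Sigma$.*

*Proof.* On $X$ we have $t=1$, $S=0$ and $N=5$. Hence $F=s+1$ and $p=V=g$.

Write $P_m=P+E$, where $E=(t-1)^2(G_m-G)$. By Lemma 2, $E=O(1)$ on $\Sigma$. Since $P\ge0$, $S\Phi(\sigma)\ge0$ and $N\ge1$, the bound on $\overline X$ follows once $C_2$ is fixed.

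Let $D$ denote differentiation in a fixed direction, and put

$$\nu=-D^2t,\qquad \Theta=\Phi''(\sigma)(D\sigma)^2,\qquad \Omega=\sum_{j=1}^2\big(D^2Y_j+(DY_j)^2\big).$$

As $s$ is concave and $s-t$ is convex, $0\le-D^2s\le\nu$. We first record three inequalities that hold wherever $t\le m^2$. Lemma 1 gives

$$D^2Y_1=\Phi''(t)(Dt)^2-\Phi'(t)\nu\ \gtrsim\ (1+|t|)^{-4}\big((Dt)^2+\nu\big). \tag{5}$$

Since $Y_j\ge0$ and $D^2Y_j\ge0$, we have $D^2N\ge\Omega$, and so

$$D^2(N^3)\ge3N^2\Omega. \tag{6}$$

For $Y\in\{Y_1,Y_2\}$, with $\Phi$ and its derivatives evaluated at $\sigma$,

$$D^2\big((Y-1)^2\Phi\big)=(Y-1)^2(\Theta+\Phi'D^2\sigma)+4(Y-1)\Phi'\,DY\,D\sigma+2\Phi\,(DY)^2+2(Y-1)\Phi\,D^2Y .$$

The second term is at least $-\frac12(Y-1)^2\Theta-8(\Phi')^2(DY)^2/\Phi''$. The last is at least $-2\Phi\,D^2Y$. Adding over the two choices of $Y$,

$$D^2\big(S\Phi(\sigma)\big)\ge\tfrac12S\Theta+S\,\Phi'D^2\sigma-\Big(8\frac{(\Phi')^2}{\Phi''}+2\Phi\Big)\Omega. \tag{7}$$

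Now let $(s,t)\in\Sigma$. Then $\Phi'(\sigma)D^2\sigma\ge0$, so (7) and Lemma 1(c) give

$$D^2(S\Phi(\sigma))\ge\tfrac12S\Theta-C\Omega .$$

For $a\ge1$, the function $s-at=(s-t)-(a-1)t$ is convex in $x$. Hence $P(s,t)$ is convex in $x$, and $D^2P_m\ge D^2E$.

Regard $E$ as a function of $(\sigma,t)$. By Lemma 2, $E_t$, $E_\sigma$ and $E_{tt}$ are $O((1+\sigma)^{-4})$, while

$$|E_{t\sigma}|\lesssim|t-1|(1+\sigma)^{-5},\qquad |E_{\sigma\sigma}|\lesssim(t-1)^2(1+\sigma)^{-6}.$$

Consequently,

$$|D^2E|\lesssim(1+\sigma)^{-4}\big((Dt)^2+\nu\big)+(t-1)^2(1+\sigma)^{-6}(D\sigma)^2 .$$

The first term is $O(\Omega)$ by (5). By Lemma 1(b),

$$\frac{|t-1|}{1+\sigma}\le\min\{1,|t-1|\}\lesssim|Y_1-1|,$$

so the second term is $O(S\Theta)$ by Lemma 1(a). Thus $D^2P_m\ge-C_0(\Omega+S\Theta)$ for an absolute $C_0\ge1$. Take $C_1=2C_0$. By (6), a large enough absolute $C_2$ makes $D^2F\ge0$. $\square$

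*Proof of Theorem 1.* If $\Delta=0$ or $d<384$, take $p=U$, which is at least $\lambda-\Delta$ on $\overline X$.

Otherwise, the concave functions $V-\lambda$ and $V-U$ are nonnegative on $X$, hence on $\operatorname{conv}X=\overline X$. So (3) holds. Apply Lemma 3 with $Y_2=1$ and $m=\lfloor d/48\rfloor$. Since $Y_1$ and $\Phi(\sigma)$ have degree at most $8m$ in $x$, the degree of $p$ is at most $48m\le d$. $\square$

**Remark.** Integrality was used only to obtain (3). For arbitrary $A$ and $b$, adding a large multiple of $\sum_i x_i(1-x_i)$ to $V$ makes $V\ge v$ and $V\ge U$ at every vertex of $\overline X$, hence on $\overline X$. The rate $1/d^2$ then still holds, but $\Delta$ depends on this penalty.

**Example.** Consider max-cut on a triangle, written as a minimization problem. With $z=2(x_1+x_2+x_3)-3$, the objective is $(z^2-9)/4$ at binary points. Here $v=-2$ and the QCR bound is $-2.25$. As $z^2\in\{1,9\}$ at binary points, the convex quartic $(z^4-81)/40$ is also a reformulation. Its root bound is $-2.025$.

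## 3 Convexity on the whole space

QCR produces an objective that is convex on $\mathbb R^n$. We now obtain this for constraints of the form

$$\sum_{i\in I_j}x_i=k_j,\qquad \delta|I_j|\le k_j\le(1-\delta)|I_j|. \tag{8}$$

The sets $I_j$ are pairwise disjoint, the $k_j$ are integers, and $0<\delta\le1/2$. There may be no constraint at all. Such a system satisfies $\overline X=\operatorname{conv}X$. Let

$$R=\max_{\{0,1\}^n}g-\min_{\{0,1\}^n}g .$$

**Theorem 2.** *Assume that the constraints have the form (8). Let $d\ge2$ and $\min_{\{0,1\}^n}g\le\lambda\le v$. There is a reformulation $p$ of degree $d$, convex on $\mathbb R^n$, with $p\ge\lambda-C_\delta R/d^2$ on $\overline X$. The constant depends only on $\delta$. In particular,*

$$v-\beta_d\le C_\delta R/d^2 .$$

We use (4) again, with a polynomial $Y_2$ that grows quickly outside the cube. Growth is measured by

$$\Gamma(\tau)=(1+\sqrt\tau/m)^m\ \ge\ 1+\sqrt\tau\qquad(\tau\ge0).$$

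**Lemma 4.**

*(a) If $a\ge1$ and $\tau'\le a(\tau+\tau^2/m^2)$, then $\Gamma(\tau')\le\Gamma(\tau)^{2\sqrt a}$.*

*(b) Let $k$ be a positive integer. A polynomial of degree at most $km$ that is bounded by 1 on $[0,m^2]$ is bounded by $\Gamma(\tau)^{4k}$ at all real points within distance $\tau$ of this interval.*

*(c) For every $\tau_0>0$ there is $\gamma>0$, independent of $m$, such that $\Phi(1-\tau)\ge\Gamma(\tau)^\gamma$ for all $\tau\ge\tau_0$.*

*Proof.* (a) With $u=\sqrt\tau/m$, Bernoulli's inequality gives $1+\sqrt{\tau'}/m\le1+\sqrt a\,(u+u^2)\le(1+u)^{2\sqrt a}$.

(b) The closed form of $T_j$ gives $\frac12(1+u)^j\le T_j(1+u^2/2)\le(1+u)^{2j}$ for $u\ge0$. By Chebyshev's extremal inequality, the polynomial is bounded by $T_{km}(1+2\tau/m^2)\le\Gamma(\tau)^{4k}$.

(c) For $\tau\ge4$, integrating over $[1-\tau,2-\tau]$ and using (1) gives $\Phi(1-\tau)\gtrsim q(-\tau/2)^4$. The lower bound on $T_m$ gives

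$$q(-\tau/2)\ge\big(\Gamma(\tau/2)/4-1\big)/\tau .$$

We have $\Gamma(\tau/2)\ge\Gamma(\tau)^{1/\sqrt2}$. Since $m\ge8$, we also have $\Gamma(\tau)\ge(1+\sqrt\tau/8)^8$, and so $\tau\le64\,\Gamma(\tau)^{1/4}$. As $1/\sqrt2-1/4>1/4$, there is an absolute $\tau_1$ such that $\Phi(1-\tau)\ge\Gamma(\tau)$ for $\tau\ge\tau_1$.

For $\tau_0\le\tau\le\tau_1$, use $\Gamma(\tau)\le e^{\sqrt{\tau_1}}$ and $\Phi(1-\tau)\ge1+|\Phi'(1)|\tau_0$, where $|\Phi'(1)|\gtrsim1$. $\square$

*Proof of Theorem 2.* We may assume $R>0$. It suffices to obtain convexity on $\mathcal L=\{x:Ax=b\}$, because we can then compose $p$ with the orthogonal projection onto $\mathcal L$.

*Step 1: the functions $U$ and $V$.* Let $x^0=(\frac12,\dots,\frac12)$ and write

$$g(x)=g(x^0)+\tilde c^{\,t}(x-x^0)+(x-x^0)^tQ(x-x^0).$$

Comparing opposite vertices of the cube and using multilinearity gives $\|\tilde c\|_1\le R$ and $|y^tQy|\le4R$ on $[-1,1]^n$. By polarization, $|y^tQz|\le8R$ for $y,z\in[-1,1]^n$.

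For a probability vector $\mu$, let $\|z\|_\mu^2=\sum_i\mu_iz_i^2$. We use Grothendieck's theorem in factorization form [18]. If $|y^tQz|\le M$ for all $y,z\in[-1,1]^n$, then there are probability vectors $\mu,\mu'$ such that $|y^tQz|\le2M\|y\|_\mu\|z\|_{\mu'}$ for all $y,z\in\mathbb R^n$.

Let $w^0$ be the average of $\mu$, $\mu'$ and $(|\tilde c_i|/\|\tilde c\|_1)_i$, where the last vector is replaced by $\mu$ if $\tilde c=0$. For $i\in I_j$, let $w_i$ be the average of $w_i^0$ and the mean of $w^0$ over $I_j$. For other indices let $w_i=w^0_i$. Then $w$ is a probability vector, and with $\|\cdot\|=\|\cdot\|_w$,

$$|y^tQz|\le96R\|y\|\|z\|,\qquad|\tilde c^{\,t}z|\le3R\|z\|,\qquad w_i\ge\frac{w(I_j)}{2|I_j|}\quad(i\in I_j). \tag{9}$$

Set $\Delta=96R$ and

$$U=g-\Delta\sum_iw_ix_i(1-x_i),\qquad V=g+\Delta\sum_iw_ix_i(1-x_i).$$

By (9), $U$ is convex and $V$ is concave. Condition (3) holds. Moreover $V-U\le\Delta/2$ on $\mathbb R^n$, so $t\le m^2/2$ everywhere. Thus (5), (6) and (7) hold everywhere.

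*Step 2: points outside the cube.* Let $x\in\mathcal L$, and let $\hat x$ be obtained by clipping each coordinate to $[0,1]$. Put $\tau_i=m^2|x_i-\hat x_i|$ and $\tau=m^2\|x-\hat x\|$.

Suppose that the sum of $\hat x$ over $I_j$ is $k_j+e_j$. If $e_j>0$, multiply these coordinates by $k_j/(k_j+e_j)$. If $e_j<0$, rescale the numbers $1-\hat x_i$ in the same way to their required sum. This gives a point $y\in\overline X$ such that, for $i\in I_j$,

$$|y_i-\hat x_i|^2\le\frac{e_j^2}{\delta^2|I_j|^2}\le\frac1{\delta^2|I_j|}\sum_{l\in I_j}(x_l-\hat x_l)^2 .$$

By (9), $\|x-y\|\le(1+\sqrt2/\delta)\,\tau/m^2$. Again by (9), $U$ and $V$ change by $O(\Delta(\|x-y\|+\|x-y\|^2))$ between $y$ and $x$. Let $h$ be the distance, in the maximum norm, from $(s(x),t(x))$ to $[1,m^2/2]^2$. We have shown that

$$h\le C_\delta(\tau+\tau^2/m^2).$$

In view of Lemma 3, assume from now on that $(s,t)\notin\Sigma$. Then $h\ge1$, so $B=\Gamma(h)$ satisfies $B\ge2$ and $h\le B^2$. In particular, absolute constants can be absorbed into powers of $B$. Also, $\tau\ge\tau_\delta$ for some $\tau_\delta>0$ depending only on $\delta$, and $B\le\Gamma(\tau/2)^{C_\delta}$ by Lemma 4(a).

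*Step 3: the polynomial $Y_2$.* For a positive integer $J$, let

$$Y_2(x)=\sum_iw_i\,\Phi\big(1+m^2x_i(1-x_i)\big)^J .$$

By Lemma 1 it is nonnegative and convex, and it equals 1 on $X$.

The indices with $\tau_i\ge\tau/2$ contribute at least $3\tau^2/4$ to $\tau^2=\sum_i w_i\tau_i^2$. For these indices $m^2x_i(1-x_i)\le-\tau_i$. Apply Lemma 4(c) with $\tau_0=\tau_\delta/2$, and use $\Gamma(\tau_i)^4\ge\tau_i^2$. For $\gamma J\ge4$ this gives

$$Y_2\ge\tfrac34\tau_\delta^2\,\Gamma(\tau/2)^{\gamma J-4}.$$

Hence, for any prescribed $L$, some $J$ depending only on $L$ and $\delta$ ensures

$$Y_2\ge B^L. \tag{10}$$

*Step 4: convexity.* Put $r=1+|s|+|t|$. By (5) and Lemma 1(a),

$$\Omega+\Theta\gtrsim r^{-4}\big((Ds)^2+(Dt)^2+\nu\big).$$

We claim that

$$D^2P_m\ge-B^C(\Omega+\Theta). \tag{11}$$

Since $\ell(s,t)$ is convex in $x$, it suffices to bound by $B^Cr^{-4}$ all first and second partial derivatives $H$ of one of the bivariate polynomials $P_m$ and $P_m-\ell$. On $\Sigma$, these derivatives are $O(1)$, and those of $E=P_m-P$ are $O((1+s+t)^{-4})$. One of the following cases occurs.

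* *Case $t<0$.* Use $P_m-\ell$. By (2), $|H|(1+s+t)^4\lesssim(1+t)^4$ on $\Sigma$. By (1), the polynomial $H\cdot(1+s^2+t^2)^2q(t)^4$ is $O(1)$ on $\Sigma$. Its degree in each variable is at most $6m$. Lemma 4(b), applied to each variable, bounds it by $B^C$ at our point. Since $q(t)\ge1/3$ there, $|H|\le B^Cr^{-4}$.
* *Case $s<0$.* Use $P_m$. Now (2) gives $|H|(1+s+t)^4\lesssim(1+s)^4$ on $\Sigma$. The same argument applies with $q(s)$ in place of $q(t)$.
* *Case $s>m^2$.* Here $r\lesssim h\le B^2$. The bound $|H|\le B^C$ given by Lemma 4(b) is therefore enough.

This proves (11).

Next consider (7). The number $\sigma$ is within $2h$ of $[0,m^2]$, so $\Phi(\sigma)$ and $|\Phi'(\sigma)|$ are at most $B^C$ by Lemma 4(b). The quotient $(\Phi')^2/\Phi''$ is $O(1)$ if $0\le\sigma\le2m^2$. Otherwise $|\sigma|\le4h$, and the quotient is at most $B^C$ by Lemma 1(a).

The product $\Phi'(\sigma)D^2\sigma$ is nonnegative unless $\sigma>4m^2$. In that case $s>m^2$ and $r\lesssim B^2$, so the product is at least $-B^C\Omega$ by (5). Since $S\le2N$, we obtain

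$$D^2(S\Phi(\sigma))\ge\tfrac12S\Theta-B^CN\Omega .$$

Together with (6) and (11), this gives

$$D^2F\ge(S-B^C)\,\Theta+N(N-B^C)\,\Omega ,$$

where $C$ is absolute and does not depend on $J$. By (10), $S\ge(B^L-1)^2$ and $N\ge B^L$. A large enough absolute $L$ therefore makes $D^2F\ge0$. With Lemma 3, this proves that $p$ is convex on $\mathcal L$.

The degree of $p$ is at most $48Jm$. If $d\ge384J$, take $m=\lfloor d/(48J)\rfloor$. For smaller $d$ take $p=U$, which is at least $\lambda-25R$ on $\overline X$. $\square$

## 4 The rate cannot be improved

**Theorem 3.** *For every $d\ge2$ there is a simple graph, with edge set $\mathcal E$, such that the unconstrained problem of minimizing minus the size of a cut satisfies*

$$v-\overline\beta_d\ge10^{-7}\,|\mathcal E|/d^2 .$$

For this problem $R\le|\mathcal E|$. Also $\Delta\le|\mathcal E|$ for $U=\sum_{ij\in\mathcal E}((x_i+x_j-1)^2-1)$ and $V=-\sum_{ij\in\mathcal E}(x_i-x_j)^2$. So Theorems 1 and 2 are both sharp up to constants.

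The instance offers many small rewards, of which at most one can be collected. A polynomial of degree $d$ cannot tell which one is available, so convexity forces it, on average, to slope towards all of them. Hiding a parity system from low-degree polynomials is the idea of [11] and [19]. Averaging followed by Markov's inequality goes back to [17].

*Proof.* Let $K=2500d^2$. Take a 4-regular graph of girth greater than $d$ [8], with $M$ edges and $M/2$ vertices. By taking disjoint copies, we may assume $2^{0.03M}>K$.

Let $\mathcal C\subseteq\{0,1\}^M$ be its cut space, which consists of the vectors $(u_i\oplus u_j)_{ij}$ for binary $u$. Any $d$ edges form a forest. Hence any $d$ coordinates of a uniformly random element of a coset of $\mathcal C$ are independent and uniform. Consequently:

$(\ast)$ *A polynomial of degree at most $d$ has the same mean on each coset of $\mathcal C$ as on $\{0,1\}^M$.*

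We have $|\mathcal C|\le2^{M/2}$, and a Hamming ball of radius $M/10$ has at most $2^{0.47M}$ points. So we can greedily choose $K$ cosets $\mathcal C_k=\omega^k\oplus\mathcal C$ at pairwise distances greater than $M/10$.

*The instance.* The variables are $\omega\in\{0,1\}^M$ and $K$ disjoint groups $y^1,\dots,y^K$. Each group contains a variable $o$, a variable $u_i$ for each vertex, and a variable $z_{eab}$ for each edge $e=ij$ and each $a,b\in\{0,1\}$. For group $k$ put

$$g_k(\omega,y^k)=\frac{19M}{20}\,o+\sum_{e=ij}\sum_{a,b}z_{eab}\Big([u_i\ne a]+[u_j\ne b]+[\omega_e\ne a\oplus b\oplus\omega^k_e]-o\Big).$$

Each bracket is a variable or its complement, so $g_k$ is quadratic. Let $g=\frac1{KM}\sum_kg_k$. At binary points $g\le7$, and $g(\omega,0)=0$.

If $o=0$, then $g_k\ge0$. If $o=1$, the coefficient of $z_{eab}$ is $-1$ when its three brackets vanish, and is nonnegative otherwise. It follows that

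$$\min_{y^k}g_k=\min\{0,\ \operatorname{dist}(\omega,\mathcal C_k)-M/20\}. \tag{12}$$

For each $\omega$ this is negative for at most one $k$. Hence $v=-1/(20K)=-1/(50000d^2)$.

*The slope.* Let $p$ be a reformulation of degree $d$ that is convex on the unit cube. Define a fractional value $\bar y^k(\omega)$ of group $k$ by

$$o=1,\qquad u_i=\tfrac12,\qquad z_{eab}=\tfrac12[\omega_e=a\oplus b\oplus\omega_e^k].$$

It is an affine function of $\omega$.

If $\omega\in\mathcal C_k$, choose a binary $u$ with $\omega_{ij}=\omega^k_{ij}\oplus u_i\oplus u_j$. Set $o=1$ and $z_{eab}=[u_i=a][u_j=b]$, and set all other groups to zero. This is an optimal solution. The complement of $u$ gives a second one, and their midpoint has $y^k=\bar y^k(\omega)$. By convexity,

$$\bar y^k(\omega)^t\,\nabla_{y^k}p(\omega,0)\le-\frac1{20K}\qquad(\omega\in\mathcal C_k).$$

The left side has degree at most $d$ in $\omega$. By $(\ast)$, its mean over all binary $\omega$ satisfies the same bound. Put

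$$f(\theta)=2^{-M}\sum_{\omega}p\big(\omega,\theta\bar y^1(\omega),\dots,\theta\bar y^K(\omega)\big).$$

This polynomial has degree at most $d$ and is convex on $[0,1]$. It satisfies $f(0)=0$ and $f(1)\le7$. Summing over $k$ gives $f'(0)=-\rho$ with $\rho\ge1/20$.

*The gap.* On $[0,1/2]$, convexity gives

$$-\rho\le f'\le2\big(f(1)-f(\tfrac12)\big)\le14+\rho\le281\rho .$$

Markov's inequality states that a polynomial of degree $k$ bounded by 1 on $[-1,1]$ has derivative bounded by $k^2$ there. Applied to $f'-140\rho$ on $[0,1/2]$, it gives $f''\le564d^2\rho$. At $\theta=1/(564d^2)$ we get

$$f(\theta)\le-\frac{\rho}{1128d^2}\le-\frac1{22560d^2}.$$

Since $f(\theta)$ is an average of values of $p$ on the unit cube, the root bound of $p$ is at most $v-1/(50000d^2)$.

*Passing to max-cut.* In variables $\xi_i=\pm1$, with an extra variable $\xi_0=1$, we can write $g=\text{const}+\sum_{i<j}a_{ij}\xi_i\xi_j$. The $a_{ij}$ are rational and $\sum|a_{ij}|\le17$. Choose a positive integer $L$ such that all $La_{ij}$ are integers. Join $i$ and $j$ by $L|a_{ij}|$ paths with new interior vertices, of length three if $a_{ij}>0$ and of length two if $a_{ij}<0$. The resulting graph is simple and has at most $51L$ edges.

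Fix $\xi_0=1$, and give the interior vertices of each path the successive values $-\xi_i$ and, if needed, $\xi_i$. This affine substitution maps the cube into the cube and vertices to vertices. It cuts as many edges of each path as possible, so its image contains a maximum cut. It turns minus the size of the cut into $\text{const}+Lg/2$.

A convex reformulation for the graph therefore restricts to one for $\text{const}+Lg/2$. Its gap is at least $L/(10^5d^2)\ge10^{-7}|\mathcal E|/d^2$. $\square$

**Remark.** The same construction shows that Theorems 1 and 2 cannot be extended to all nodes of the search tree at once. Take $K=1$, and consider the nodes obtained by fixing $\omega$. By $(\ast)$, the mean of $p(\omega,\bar y^1(\omega))$ is at most $-1/20$. By (12), the mean optimal value of these nodes is at least $-2^{-0.03M}/20$. For large $M$, some node thus has a gap of at least $1/21$, while $R\le8$.

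## 5 Consequences for particular problems

### 5.1 The max-cut problem

For nonnegative weights, $R$ is the value of a maximum cut. Theorems 2 and 3 give the following.

**Corollary.** *For every $d\ge2$, the supremum over all graphs of the ratio between the best root bound of degree $d$ and the maximum cut lies between $1+10^{-7}/d^2$ and $1+C/d^2$. This holds whether convexity is required on the cube or on $\mathbb R^n$.*

For an unweighted graph, degree $O(\sqrt{|\mathcal E|})$ brings the gap below 1, so that rounding the root bound gives the optimum.

It is NP-hard to approximate max-cut within any factor smaller than $17/16$ [13]. Hence, for every sufficiently large fixed $d$, it is NP-hard to compute $\beta_d$ or $\overline\beta_d$ within 1%. Unless P = NP, the semidefinite program that computes the best quadratic reformulation has no polynomial-time counterpart in those degrees. This is why our theorems take $\lambda$ as an input. They apply to a lower bound from any source, including the lifted relaxations used in [2] and [14].

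### 5.2 Densest k-subgraph, graph bisection and task allocation

The three test problems of [3] have constraints of the form (8), so Theorem 2 gives reformulations that are convex on $\mathbb R^n$.

* **Densest $k$-subgraph**, with $k\ge2$ and $\delta n\le k\le(1-\delta)n$. Here $R$ is the number of edges, and a random $k$-set contains on average at least $\delta^2R/2$ of them. The bound is within a factor $1+O_\delta(1/d^2)$ of the optimum.
* **Graph bisection**, with nonnegative weights of total $W$ and both parts of size at least $\delta n$. The gap is $O_\delta(W/d^2)$.
* **Task allocation** on $k\ge2$ processors. With $\delta=1/k$, the gap is $O_k(R/d^2)$ for any number of tasks.

Theorem 1 applies to these problems without any condition on the densities. It also applies to quadratic assignment and to quadratic 0-1 flow problems.

## 6 Conclusion

For quadratic 0-1 programs over integral polytopes, the gap left by QCR comes from the restriction to degree two. Convex polynomials of degree $d$ reduce it to $O(\Delta/d^2)$ with no additional variable or constraint, and no better rate holds uniformly in the dimension.

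These are results on the strength of reformulations. The constants have not been optimized, and we make no claim about running times in practice. We leave open whether a comparable bound holds, without a penalty term, when $\overline X$ is not integral. We also do not know the smallest degree that improves the worst-case ratio of QCR for max-cut.
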